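# Exact Minimax Rates for Estimating a Probability Measure in Emission Tomography under Sobolev Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

In an idealized model of positron emission tomography, an arbitrary probability measure on the unit square is observed through $n$ independent random lines. Kuruc proved that the minimax risk for the squared $L^2$ Sobolev norm of order $-\alpha$ is $O(n^{-1})$ exactly when $\alpha>3/2$. He conjectured the rate $n^{-2(\alpha-1)}$ below this threshold. We determine the order of the risk for every $\alpha$. It is infinite for $\alpha\le 1$ and of order $n^{-2\alpha/3}$ for $1<\alpha<3/2$. At $\alpha=3/2$ it is asymptotic to
$$\frac{\log(1+\sqrt2)}{3\pi^2}\,\frac{\log n}{n}.$$
For $\alpha>3/2$ it is asymptotic to $\Sigma_\alpha/n$, where $\Sigma_\alpha$ is given by a variational formula. For $1<\alpha<3/2$, the conjectured rate is the exact order for linear estimators. At $\alpha=3/2$, linear estimators lose a factor of exactly 3.

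We prove the corresponding results for $k$-planes in $\mathbb R^d$, $1\le k<d$. We also find the order of the minimax risk for all $L^p$ Sobolev norms with $1<p<\infty$. A single estimator attains all the finite orders.

# Chapter 1. Introduction

## 1.1 Overview

In positron emission tomography (PET), each emission reveals a randomly oriented line through its source, but not the position of the source on that line. The aim is to recover the distribution of the sources. Kuruc [Kur94] proposed to place no smoothness assumption on this distribution and to measure errors in a Sobolev norm of negative order. We study his problem in a form that also covers lines in three dimensions.

**Definition 1.1.1** Fix integers $1\le k<d$ and put $m=d-k$. Let $S=[-1/2,1/2]^d$, and let $P(S)$ be the set of probability measures on $S$. Let $X$ have law $\mu\in P(S)$, and let $W$ be an independent, uniformly distributed $m$-dimensional subspace. We write $T\mu$ for the law of the $k$-plane $X+W^\perp$. The data are $n$ independent planes $\ell_1,\dots,\ell_n$ with law $T\mu$.

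**Definition 1.1.2** For $1<p<\infty$, the space $L^p_{-\alpha}$ has the norm $\|\nu\|_{-\alpha,p}=\|(1-\Delta)^{-\alpha/2}\nu\|_{L^p(\mathbb R^d)}$. The minimax risk is
$$r_n(\alpha,p)=\inf_{\tilde\mu}\sup_{\mu\in P(S)}\mathbb E\|\tilde\mu-\mu\|_{-\alpha,p}^2 .$$
Estimators take values in the tempered distributions and may be randomized. We omit $p$ when $p=2$. An estimator is *linear* if it has the form $n^{-1}\sum_i\Phi(\ell_i)$, where $\Phi$ is a measurable map into $L^2_{-\alpha}$ that may depend on $n$. The minimax risk among linear estimators is $r_n^{\rm lin}(\alpha)$.

For $d=2$, $k=1$ and $p=2$, the main theorem of [Kur94] says that $r_n(\alpha)=O(n^{-1})$ if and only if $\alpha>3/2$. That work also shows that the risk is infinite for $\alpha<1$, and that it is at least of order $n^{-2(\beta+1)/5}$ when $1\le\alpha<\beta<3/2$. It proves no upper bound for $\alpha\le3/2$. Our first result gives the order in every case. Put
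$$\alpha_*=\frac{d+k}{2},\qquad p'=\frac p{p-1}.$$

**Theorem 1.1.3** *Let $1<p<\infty$. If $\alpha\le d/p'$, then $r_n(\alpha,p)=\infty$ for every $n$. If $\alpha>d/p'$, then, as $n\to\infty$,*
$$r_n(\alpha,p)\asymp\begin{cases}n^{-2\alpha/(d+k)},&\alpha<\alpha_*,\\ n^{-1}\log n,&\alpha=\alpha_*,\\ n^{-1},&\alpha>\alpha_*.\end{cases}\tag{1.1}$$
*One estimator, which depends on neither $\alpha$ nor $p$, attains all the rates in (1.1).*

For $p=2$ and $\alpha\ge\alpha_*$ we also identify the constants.

**Definition 1.1.4** Let $\mathscr P$ be the set of $C^\infty$ probability densities on $\mathbb R^d$ that vanish off $S$ and are positive in its interior. Let $du$ be the uniform probability on the unit sphere. Let $d_uW$ be the uniform probability on the $m$-dimensional subspaces containing $u$. Put
$$q_f(x,W)=\int_{x+W^\perp}f,\qquad H_f(x,u)=\Big(\int \frac{d_uW}{q_f(x,W)}\Big)^{-1},\qquad \Gamma=\sup_{f\in\mathscr P}\int_S\int H_f(x,u)\,du\,dx .$$
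With $\omega_j$ the area of the unit sphere in $\mathbb R^j$, so that $\omega_1=2$, put
$$\kappa=\omega_d/\omega_m,\qquad C_*=\kappa\,\omega_d\,(2\pi)^{-d-k}\,\Gamma .$$

**Definition 1.1.5** Let $I_f(h)=\int (Th)^2/Tf$ be the Fisher information at $f$ in the direction $h$; see Section 2.1. Let $\mathscr D$ be the space of smooth functions with integral zero and compact support in the interior of $S$. For $\alpha>\alpha_*$ and an orthonormal basis $(\phi_i)$ of $L^2_\alpha$, put
$$\sigma_f^2(\phi)=\sup_{h\in\mathscr D\setminus\{0\}}\frac{\langle h,\phi\rangle^2}{I_f(h)},\qquad \Sigma_\alpha=\sup_{f\in\mathscr P}\sum_i\sigma_f^2(\phi_i).$$

**Theorem 1.1.6** *Let $p=2$.*

*(a) If $d/2<\alpha<\alpha_*$, then $r_n^{\rm lin}(\alpha)\asymp n^{-(2\alpha-d)/k}$.*

*(b) At the critical order,*
$$r_n(\alpha_*)\sim\frac{C_*}{d+k}\,\frac{\log n}{n},\qquad r_n^{\rm lin}(\alpha_*)\sim\frac{C_*}{k}\,\frac{\log n}{n}.$$
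*For $d=2$ and $k=1$, we have $C_*=\pi^{-2}\log(1+\sqrt2)$.*

*(c) If $\alpha>\alpha_*$, then $0<\Sigma_\alpha<\infty$ and $n\,r_n(\alpha)\to\Sigma_\alpha$. Moreover, $r_n(\alpha)\le r_n^{\rm lin}(\alpha)\le\Sigma_\alpha/n$ for every $n$.*

**Remark 1.1.7** In [Kur94, rem. 4.2.5] it is conjectured that the planar rate is $n^{-2(\alpha-1)}$, at least for densities bounded above and away from zero. For $1<\alpha<3/2$ this is a valid upper bound, but it is not the minimax rate. The rate is $n^{-2\alpha/3}$, both over that class and over all of $P(S)$; see Theorem 4.1.1. The conjectured rate is the one for linear estimators over $P(S)$. We do not determine constants for $\alpha<\alpha_*$ or for $p\ne2$.

**Remark 1.1.8** For $\alpha>d/p'$, the set $P(S)$ is compact and convex in $L^p_{-\alpha}$. Projecting onto it multiplies the loss by at most 4, and does not increase the loss when $p=2$. Thus the statements about $r_n$ remain true for estimators that are required to be probability measures.

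## 1.2 Earlier work on related loss functions

Most minimax results for PET concern smooth densities and $L^2$ loss, following Johnstone and Silverman [JS90]. Our estimator for Theorem 1.1.3 thresholds the wavelet–vaguelette coefficients introduced by Donoho [Don95]. Related procedures were studied for Poisson data in [CK02] and [AB06], and for the Radon transform in white noise in [KLP12]. These works treat classes of smooth functions. The advantage of thresholding over linear rules on $\ell^1$ balls is due to Donoho and Johnstone [DJ94]. For direct observations, it appears in [DJKP96] and, with losses of negative order, in [USP19].

More recently, Terzioglu and Murray [TM26] proved deterministic stability estimates for the $k$-plane transform of measures. Cholaquidis [Cho26] found logarithmic Wasserstein minimax rates when the directions leave an angular gap. We know of no earlier improvement of Kuruc's bounds for his problem.

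The exponent $2\alpha/(d+k)$ is the one that the classical theory suggests for bounded densities, and the lower bound of this order uses a standard construction. The difficulty is the upper bound for arbitrary measures, for which the noise variance depends on $\mu$ and can be very uneven. We show that, after rearrangement, the variances at every scale lie below one fixed sequence (Lemma 5.1.2). One threshold then serves at all fine scales, with no logarithmic loss.

The efficient variance $\sigma_f^2$ of a single functional at a fixed density was studied in [Kur94, ch. 6] and [Kur95]. Convex duality has been used to construct nearly minimax affine estimators of linear functionals in [JN09]. The freedom to weight redundant projections, which we use when $m>1$, is familiar in three-dimensional reconstruction [DTC89].

## 1.3 Notation

We write $\hat h(\xi)=\int e^{-2\pi i x\cdot\xi}h(x)\,dx$, and $b(D)$ for the Fourier multiplier with symbol $b$. The bracket $\langle\nu,\phi\rangle$ is the distributional pairing. Function spaces are real, and densities are identified with measures. Positive constants $c,C$ never depend on $n$, $\mu$ or a wavelet index. Throughout,
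$$N=n^{1/(d+k)},\qquad J=\lfloor\log_2N\rfloor ,$$
so that $N^{\alpha_*}=n^{1/2}$.

We use the following form of the minimax theorem [Fan53]. Let $F(y,x)$ be real valued, convex in $y$ on a convex set, and concave and continuous in $x$ on a compact convex set. Then $\inf_y\sup_xF=\sup_x\inf_yF$.

# Chapter 2. The $k$-Plane Transform

Section 2.1 records the Fourier identities that we need. Section 2.2 constructs unbiased estimates of integrals, and Section 2.3 evaluates $\Gamma$ for hyperplanes.

## 2.1 The transform on functions

Let $P_W$ be the orthogonal projection onto $W$. We identify the plane $y+W^\perp$, $y\in W$, with the pair $(W,y)$. The set of planes carries the measure $d\ell=dy\,dW$, where $dW$ is the uniform probability. For integrable $h$ and a function $g$ on planes, put
$$Th(W,y)=\int_{y+W^\perp}h,\qquad T^*g(x)=\int g(W,P_Wx)\,dW .$$
These operators are adjoint. If $\mu$ has density $f$, then $T\mu$ has density $Tf$.

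Let $d_Wu$ be the uniform probability on the unit sphere of $W$. The pairs $(u,W)$ with $u\in W$ and $|u|=1$ carry a unique orthogonally invariant probability, so $d_Wu\,dW=d_uW\,du$. Polar coordinates give
$$\kappa\int\!\!\int_W F(\xi,W)\,|\xi|^k\,d\xi\,dW=\int_{\mathbb R^d}\int F(\xi,W)\,d_{\xi/|\xi|}W\,d\xi .\tag{2.1}$$
The Fourier transform of $Th(W,\cdot)$ is the restriction of $\hat h$ to $W$. Hence, for $h\in L^1\cap L^2$ and bounded $a\ge0$,
$$\int (Th)^2a(W)\,d\ell=\kappa^{-1}\int_{\mathbb R^d}|\xi|^{-k}|\hat h(\xi)|^2\Big(\int a(W)\,d_{\xi/|\xi|}W\Big)d\xi .\tag{2.2}$$
For a density $f$, a function $a\ge0$ and a fixed $W$, Fubini's theorem gives
$$\int f(y)\int_{y+W^\perp}a(x)\,dx\,dy=\int a(x)\,q_f(x,W)\,dx .\tag{2.3}$$

## 2.2 Inversion

**Lemma 2.2.1** *For $\phi\in C_c^{d+1}(\mathbb R^d)$, define*
$$B\phi(W,y)=\kappa\int_W|\xi|^k\hat\phi(\xi)e^{2\pi i y\cdot\xi}\,d\xi .$$
*Then $T^*B\phi=\phi$, $|B\phi|\le C$, and $T^*[(B\phi)^2](x)\le C(1+|x|)^{-m}$.*

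**Proof.** The identity follows from (2.1) and Fourier inversion. Every derivative of $\hat\phi$ is $O((1+|\xi|)^{-d-1})$. Thus the derivatives of $|\xi|^k\hat\phi$ of order at most $m$ are $O(1+|\xi|^{k-m})$ near zero and $O(|\xi|^{-m-1})$ at infinity. They are integrable on $W$, uniformly in $W$. Integrating by parts gives $|B\phi(W,y)|\le C(1+|y|)^{-m}$; the boundary terms on a sphere of radius $\epsilon$ about zero are $O(\epsilon^k)$.

For a unit vector $u$, the variable $|P_Wu|^2$ has the beta law with parameters $m/2$ and $k/2$. So $\mathbb P(|P_Wu|\le s)\le Cs^m$, and for $|x|\ge1$,
$$\int(1+|P_Wx|)^{-2m}\,dW\le C\sum_{i\ge0}2^{-2mi}(2^i/|x|)^m\le C|x|^{-m}.\qquad\square$$

## 2.3 The critical constant

**Proposition 2.3.1** *We have $0<\Gamma<\infty$. If $k=d-1$, then $\Gamma$ is the mean volume of a central hyperplane section of $S$. In the plane, $C_*=\pi^{-2}\log(1+\sqrt2)$.*

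**Proof.** Positivity is clear. A harmonic mean is at most the arithmetic mean, so (2.3) gives
$$\int_S\int H_f\,du\,dx\le\int f(y)\int\operatorname{vol}_k\big(S\cap(y+W^\perp)\big)\,dW\,dy\le C .$$
If $m=1$, the first inequality is an equality, since $d_uW$ is a point mass. By the Brunn–Minkowski inequality and the symmetry of $S$, the central section is the largest among parallel sections. The resulting bound is approached as $f$ concentrates at the origin. For $d=2$ we obtain
$$\Gamma=\frac4\pi\int_0^{\pi/4}\sec\theta\,d\theta=\frac4\pi\log(1+\sqrt2),$$
while $\kappa=\pi$ and $\omega_2=2\pi$. $\square$

# Chapter 3. Sobolev Spaces

We use wavelets to find orders of magnitude (Section 3.1) and a band-limited frame to find the critical constant (Section 3.2).

## 3.1 Wavelet coefficients

Fix an orthonormal tensor-product Daubechies basis
$$\psi_\lambda(x)=2^{jd/2}\psi^\iota(2^jx-z),\qquad\lambda=(j,z,\iota),\quad j\ge0,\quad z\in\mathbb Z^d .$$
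We take the finitely many generators $\psi^\iota$ in $C_c^{d+1}$. The scaling functions are included in level $j=0$, and all other basis functions have integral zero. Put $Q_\lambda=2^{-j}(z+[0,1)^d)$. For $1<p<\infty$, $0\le\alpha\le d$ and $\nu\in L^p_{-\alpha}$, we have [Mey92, sec. 6.2]
$$\|\nu\|_{-\alpha,p}\asymp\Big\|\Big(\sum_\lambda2^{j(d-2\alpha)}\langle\nu,\psi_\lambda\rangle^2\,1_{Q_\lambda}\Big)^{1/2}\Big\|_{L^p}.\tag{3.1}$$
Define
$$s_j(\nu)=2^{-j(\alpha-d/p')}\Big(\sum_{\lambda\text{ of level }j}\big|2^{-jd/2}\langle\nu,\psi_\lambda\rangle\big|^p\Big)^{1/p}.$$
The triangle inequality in $L^p$, and in $L^{p/2}$ when $p\ge2$, gives
$$\|\nu\|_{-\alpha,p}\le C\sum_js_j(\nu),\qquad\|\nu\|_{-\alpha,p}^2\le C\sum_js_j(\nu)^2\quad(p\ge2).\tag{3.2}$$

We also use three standard facts [Ste70, ch. V].

- The norm $\|\cdot\|_{-\alpha,p}$ decreases as $\alpha$ increases.
- If $1<q<p<\infty$ and $\beta-d/q'=\alpha-d/p'$, then $L^q_{-\beta}$ embeds in $L^p_{-\alpha}$.
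- A point mass belongs to $L^p_{-\alpha}$ if and only if $\alpha>d/p'$. Indeed, for $0<\alpha<d$, the Bessel kernel is comparable to $|x|^{\alpha-d}$ near zero and decays exponentially.

## 3.2 A frame for the critical norm

Choose a smooth radial function $\zeta$, supported in $\{1/8\le|\xi|\le1/2\}$, such that $\sum_{j\in\mathbb Z}\zeta(2^{-j}\xi)^2=1$ for $\xi\ne0$. Its radial profile satisfies $\int_0^\infty\zeta(r)^2\,dr/r=\log2$. Define
$$\hat\varphi(\xi)=(2\pi|\xi|)^{-\alpha_*}\zeta(\xi),\qquad\varphi_{jz}(x)=2^{jd/2}\varphi(2^jx-z).$$

**Lemma 3.2.1** *For each $\delta>0$ and all sufficiently large $j_0$,*
$$\sum_{j\ge j_0}2^{-j(d+k)}\sum_{z\in\mathbb Z^d}\langle\nu,\varphi_{jz}\rangle^2\le(1+\delta)\|\nu\|_{-\alpha_*}^2\qquad(\nu\in L^2_{-\alpha_*}).$$

**Proof.** By Parseval's identity on the cube $2^jS$, the inner sum equals $\int|\hat\nu(\xi)|^2\hat\varphi(2^{-j}\xi)^2d\xi$. The left side is therefore at most the integral of $|\hat\nu|^2(2\pi|\xi|)^{-2\alpha_*}$ over $|\xi|\ge2^{j_0}/8$. $\square$

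# Chapter 4. Lower Bounds on the Minimax Risk

Section 4.1 gives the orders of the risk for general and for linear estimators. Sections 4.2 and 4.3 give the constants, and Section 4.4 treats the range in which the risk is infinite.

## 4.1 Sobolev norms of order $<-d/p'$

Fix one mother wavelet. Let $\mathcal K_j$ index those of its translates at level $j$ for which both $\operatorname{supp}\psi_\lambda$ and $Q_\lambda$ lie in $\frac12S$. There is a $j_0$ such that $\#\mathcal K_j\ge c2^{jd}$ for $j\ge j_0$. Since $T1_S\ge c$ on planes meeting $\frac12S$, equation (2.2) and scaling give
$$I_{1_S}(\psi_\lambda)\le C2^{-jk}\qquad(\lambda\in\mathcal K_j).\tag{4.1}$$

**Theorem 4.1.1** *For $\alpha>d/p'$, the lower bounds in (1.1) hold, even if $\mu$ is known to have a density on $S$ with values in $[1/2,3/2]$.*

**Proof.** We use Assouad's method [Tsy09, sec. 2.7]. For independent uniform signs $\varepsilon_\lambda$, put
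$$f_\varepsilon=1_S+\sum_{j=j_0}^Ja_j\sum_{\lambda\in\mathcal K_j}\varepsilon_\lambda\psi_\lambda,\qquad a_j=\delta\,2^{jk/2}n^{-1/2}.$$
The supports at each level have bounded overlap, so
$$\|f_\varepsilon-1_S\|_\infty\le C\delta\,2^{J\alpha_*}n^{-1/2}\le C\delta .$$
For small $\delta$, each $f_\varepsilon$ is a density with values in $[1/2,3/2]$ on $S$.

By (4.1), changing one sign changes the law of one observation by at most $C\delta^2/n$ in $\chi^2$ divergence. For small $\delta$, the two laws of the sample are then within $1/2$ in total variation. Averaging over the data and the signs, every estimator satisfies
$$\mathbb E|\langle\tilde\mu-f_\varepsilon,\psi_\lambda\rangle|\ge a_j/2 .$$

Suppose that $\alpha\le d$, and let $A\subset\{j_0,\dots,J\}$ be nonempty. In (3.1), keep only the indices in $\mathcal K_j$ with $j\in A$. Apply the Cauchy–Schwarz inequality over $j\in A$, and bound the $L^p$ norm below by the integral over $S$. This gives
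$$\mathbb E\|\tilde\mu-f_\varepsilon\|_{-\alpha,p}\ge c\,(\#A)^{-1/2}n^{-1/2}\sum_{j\in A}2^{j(\alpha_*-\alpha)} .$$
Take $A=\{J\}$, $A=\{j_0,\dots,J\}$ or $A=\{j_0\}$ according as $\alpha<\alpha_*$, $\alpha=\alpha_*$ or $\alpha>\alpha_*$, and square.

If $\alpha>d$, use the two densities $1_S\pm\delta n^{-1/2}\psi_\lambda$ with a fixed $\lambda\in\mathcal K_{j_0}$. Their distance is $cn^{-1/2}$, and their sample laws are within $1/2$ in total variation. $\square$

**Theorem 4.1.2** *If $d/2<\alpha<\alpha_*$, then $r_n^{\rm lin}(\alpha)\ge cn^{-(2\alpha-d)/k}$ for large $n$.*

**Proof.** Choose $j$ with $2^{jk}\asymp n$. Apply Lemma 4.1.3(b) below with $f=1_S$ and $h=\phi=\psi_\lambda$, $\lambda\in\mathcal K_j$. By (4.1), the right side of that inequality is at least $c$. Summing with the weights of (3.1) shows that the risk at $\delta_x$, averaged over $x\in S$, is at least $c2^{j(d-2\alpha)}$. $\square$

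The next lemma is also used in the two following sections. Let $\pi_a$ be the prior with density $a^{-1}\cos^2(\pi\theta/2a)$ on $[-a,a]$.

**Lemma 4.1.3** *Let $\alpha>d/2$ and $\phi\in L^2_\alpha$. Let $f$ be a bounded density on $S$, and let $h\neq0$ satisfy $|h|\le Mf$ for some $M$.*

*(a) Suppose that $f_\theta=f_0+\theta h$, $|\theta|\le a$, are densities on $S$ with $f_\theta\ge(1-\delta)f$, where $0<\delta<1$. Every estimator with values in $L^2_{-\alpha}$ satisfies*
$$\int\mathbb E_{f_\theta}\langle\tilde\mu-f_\theta,\phi\rangle^2\,d\pi_a(\theta)\ge\frac{\langle h,\phi\rangle^2}{n(1-\delta)^{-1}I_f(h)+\pi^2a^{-2}} .$$

*(b) For $n\ge4$, every linear estimator satisfies*
$$\int\mathbb E_{\delta_x}\langle\tilde\mu-\delta_x,\phi\rangle^2f(x)\,dx\ge\frac{\langle h,\phi\rangle^2}{nI_f(h)+2\int h^2/f}-\frac2n\int\phi^2f .$$

**Proof.** Part (a) is the van Trees inequality [GL95]. The functional has derivative $\langle h,\phi\rangle$, one observation has information at most $(1-\delta)^{-1}I_f(h)$, and the prior has information $\pi^2a^{-2}$.

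For (b), assume that the left side is finite. Put
$$g=\langle\Phi,\phi\rangle,\quad b=T^*g,\quad D=\int(b-\phi)^2f,\quad G=\int g^2\,Tf\,d\ell .$$
Since $b^2\le2(b-\phi)^2+2\phi^2$, the left side is
$$D+\frac1n\Big(G-\int b^2f\Big)\ge\frac D2+\frac Gn-\frac2n\int\phi^2f .$$
Also $\langle h,\phi\rangle=\int h(\phi-b)+\int g\,Th\,d\ell$. The Cauchy–Schwarz inequality gives
$$\langle h,\phi\rangle^2\le\Big(\frac D2+\frac Gn\Big)\Big(2\int h^2/f+nI_f(h)\Big),$$
and (b) follows. $\square$

## 4.2 The $L^2$ Sobolev norm of order $-\alpha_*$

**Theorem 4.2.1** *We have*
$$\liminf_{n\to\infty}\frac{n\,r_n(\alpha_*)}{\log n}\ge\frac{C_*}{d+k},\qquad\liminf_{n\to\infty}\frac{n\,r^{\rm lin}_n(\alpha_*)}{\log n}\ge\frac{C_*}{k}.$$

**Proof.** Fix $f\in\mathscr P$ and a small $\delta>0$. Put $S'=(1-\delta)S$ and
$$V(x)=\kappa\omega_d(2\pi)^{-d-k}\log2\int H_f(x,u)\,du .$$
This function is continuous and positive on $S'$. Let $h_x$, $x\in S'$, be the functions given by Lemma 4.2.2 below. For $x=2^{-j}z\in S'$, put $h_{jz}(y)=2^{jd/2}h_x(2^jy-z)$.

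A plane that meets the support of $h_{jz}$ passes within $R2^{-j}$ of $x$. The function $q_f$ is uniformly continuous, and is bounded away from zero near $S'$. Hence, for $j\ge j_0$ with $j_0$ large, $h_{jz}$ is supported in $(1-\delta/2)S$, and
$$\langle h_{jz},\varphi_{jz}\rangle\ge(1-\delta)V(x),\qquad I_f(h_{jz})\le(1+\delta)^22^{-jk}V(x).\tag{4.2}$$
The factor $2^{-jk}$ comes from scaling in (2.2).

For general estimators, let $\Lambda=N$. Use the levels $j\ge j_0$ with $2^j\le\tau\Lambda$, and put
$$f_\theta=f+\sum_{j,z}\theta_{jz}h_{jz}.$$
The $\theta_{jz}$ are independent, with laws $\pi_{a_j}$, where $a_j=A2^{jk/2}n^{-1/2}$. Choose $A$ so that $\pi^2A^{-2}\le\delta\min_{S'}V$. Bounded overlap gives $\|f_\theta-f\|_\infty\le CA\tau^{\alpha_*}$. For a sufficiently small fixed $\tau$, every $f_\theta$ is therefore a density with $f_\theta\ge(1-\delta)f$.

Apply Lemma 4.1.3(a) to $\theta_{jz}$, conditionally on the other coordinates. By (4.2), the Bayes risk for $\langle\mu,\varphi_{jz}\rangle$ is at least
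$$(1-O(\delta))\,n^{-1}2^{jk}\,V(2^{-j}z),\tag{4.3}$$
where the constant in $O(\delta)$ is absolute.

For linear estimators, let $\Lambda=n^{1/k}$, and again use the levels $j\ge j_0$ with $2^j\le\tau\Lambda$. Take the prior $\mu=\delta_x$, where $x$ has density $f$, and apply Lemma 4.1.3(b). The integrals $\int h_{jz}^2/f$ and $\int\varphi_{jz}^2f$ are bounded, and $n2^{-jk}\ge\tau^{-k}$. Thus (4.3) holds again if $\tau$ is small and $j_0$ is large.

In both cases we sum (4.3) using Lemma 3.2.1. There are $\log_2\Lambda+O(1)$ levels, and $2^{-jd}\sum_zV(2^{-j}z)\to\int_{S'}V$ as $j\to\infty$. So the maximum risk is at least
$$(1-O(\delta)-o(1))\,\frac{\log\Lambda}{n\log2}\int_{S'}V ,$$
uniformly over the estimators considered. Let $n\to\infty$, then $\delta\to0$, and take the supremum over $f$. $\square$

**Lemma 4.2.2** *With $f$, $\delta$ and $V$ as above, there are uniformly bounded smooth functions $h_x$, $x\in S'$, with integral zero and support in a common ball $\{|y|\le R\}$, such that*
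$$\langle h_x,\varphi\rangle\ge(1-\delta)V(x),\qquad\int\frac{(Th_x)^2}{q_f(x,W)}\,d\ell\le(1+\delta)V(x).$$

**Proof.** Define $h_x^0$ by
$$\hat h_x^0(\xi)=\kappa|\xi|^kH_f(x,\xi/|\xi|)\,\hat\varphi(\xi).$$
The function $H_f$ is smooth on $\operatorname{int}S\times S^{d-1}$ and even in $u$. So the $h_x^0$ are real, have integral zero, and form a bounded set of Schwartz functions. By Plancherel's theorem and (2.2), both quantities in the statement, evaluated at $h_x^0$, equal
$$\kappa\int|\xi|^kH_f(x,\xi/|\xi|)\,\hat\varphi(\xi)^2\,d\xi=V(x).$$
Multiply $h_x^0$ by a smooth cutoff at a large radius. Then subtract a multiple of a fixed bump function to restore integral zero. The change tends to zero in $L^1\cap L^2$, uniformly in $x$, as the radius grows. By (2.2), both quantities are continuous for this convergence, uniformly in $x\in S'$. $\square$

## 4.3 $L^2$ Sobolev norms of order $<-\alpha_*$

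**Theorem 4.3.1** *If $\alpha>\alpha_*$, then $\liminf_n n\,r_n(\alpha)\ge\Sigma_\alpha>0$.*

**Proof.** Fix $f\in\mathscr P$ and nonzero $h_1,\dots,h_M\in\mathscr D$. Put $f_\theta=f+\sum_i\theta_ih_i$, with independent $\theta_i$ of law $\pi_a$, $a=n^{-1/4}$. For large $n$, these are densities with $f_\theta\ge(1-o(1))f$. Since $\|\nu\|^2_{-\alpha}=\sum_i\langle\nu,\phi_i\rangle^2$, Lemma 4.1.3(a) gives
$$\liminf_n n\,r_n(\alpha)\ge\sum_{i\le M}\frac{\langle h_i,\phi_i\rangle^2}{I_f(h_i)} .$$
Take suprema over the $h_i$, $M$ and $f$. A nonzero $h\in\mathscr D$ is not annihilated by every $\phi_i$, so $\Sigma_\alpha>0$. $\square$

## 4.4 Sobolev norms of order $\ge-d/p'$

**Theorem 4.4.1** *If $\alpha\le d/p'$, then $r_n(\alpha,p)=\infty$.*

**Proof.** Let $\mu_0=1_S$ and $\mu_1=(\mu_0+\delta_0)/2$. Then $(T\mu_1)^n\ge2^{-n}(T\mu_0)^n$. If an estimator had finite risk at both measures, both losses would be finite almost surely under $\mu_0$. Hence $\mu_1-\mu_0\in L^p_{-\alpha}\subset L^p_{-d/p'}$. Since $\mu_0\in L^p$, this would put $\delta_0$ in $L^p_{-d/p'}$, which is false. $\square$

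# Chapter 5. Upper Bounds on the Minimax Risk

Section 5.1 constructs an estimator that attains every rate in (1.1). Sections 5.2 and 5.3 construct estimators that attain the constants. Together with Chapter 4 and Proposition 2.3.1, these results prove Theorems 1.1.3 and 1.1.6.

## 5.1 Sobolev norms of order $<-d/p'$

Let $\mathcal I_j$ be the set of indices of level $j$ for which the support of $\psi_\lambda$ meets $S$. Then $\#\mathcal I_j\le C2^{jd}$. Write $\ell_i=(W_i,y_i)$, and put
$$\theta_\lambda=2^{-jd/2}\langle\mu,\psi_\lambda\rangle,\qquad Y_\lambda=\frac1n\sum_{i=1}^nB\psi^\iota(W_i,\,2^jy_i-P_{W_i}z).$$
The coefficients $\theta_\lambda$ vanish outside the sets $\mathcal I_j$. Bounded overlap gives
$$\sum_{\lambda\in\mathcal I_j}|\theta_\lambda|\le C.\tag{5.1}$$
By Lemma 2.2.1, $Y_\lambda$ is an average of independent terms, bounded by $C$, with mean $\theta_\lambda$ and variance at most $Cv_\lambda$, where
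$$v_\lambda=\int(1+|2^jx-z|)^{-m}\,d\mu(x).$$
With the threshold $t=N^{-d}$, define
$$\tilde\theta_\lambda=\begin{cases}Y_\lambda,&j\le J,\\ \operatorname{sgn}(Y_\lambda)\,(|Y_\lambda|-t)_+,&J<j\le J^2,\\0,&j>J^2,\end{cases}\qquad\tilde\mu_n=\sum_j\sum_{\lambda\in\mathcal I_j}2^{jd/2}\tilde\theta_\lambda\psi_\lambda .$$

**Theorem 5.1.1** *For every $1<p<\infty$ and $\alpha>d/p'$, the maximum risk of $\tilde\mu_n$ over $P(S)$ is at most a constant times the rate in (1.1).*

**Proof.** Put $p_*=2d/m$. Then $p_*>2$ and $d/p_*'=\alpha_*$. By monotonicity of the norms, we may assume that $\alpha\le d$. Suppose first that $p<p_*$.

*Moments of the noise.* Fix a level $j$. Number its indices in decreasing order of $v_\lambda$, and write $Z_i$ for the corresponding errors $Y_\lambda-\theta_\lambda$. By Lemma 5.1.2 below, $\operatorname{var}Z_i\le C\sigma_i^2$, where
$$\sigma_i=n^{-1/2}i^{-1/p_*}=t\,(ti)^{-1/p_*}.$$
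Bernstein's inequality gives
$$\mathbb P(|Z_i|>x)\le2e^{-cx^2/\sigma_i^2}+2e^{-cnx}.$$
Let $q=\max(p,2)$. Integrating this tail, we find that for $s\ge0$,
$$\big(\mathbb E(|Z_i|-s)_+^q\big)^{1/q}\le C\sigma_ie^{-cs^2/\sigma_i^2}+Cn^{-1}e^{-cns}.$$
Minkowski's inequality in $L^{q/p}$ now yields
$$\Big(\mathbb E\big\|(|Z|-s)_+\big\|_{\ell^p}^2\Big)^{1/2}\le C\Big(\sum_{i\le C2^{jd}}\sigma_i^pe^{-cs^2/\sigma_i^2}\Big)^{1/p}+C2^{jd/p}n^{-1}e^{-cns}.\tag{5.2}$$
Write $s_j=s_j(\tilde\mu_n-\mu)$.

*Levels $j\le J$.* Take $s=0$ in (5.2). Since $p<p_*$ and $2^{jm}\le n$, the right side is at most $Cn^{-1/2}2^{jd/p-jm/2}$. Hence
$$(\mathbb Es_j^2)^{1/2}\le Cn^{-1/2}2^{j(\alpha_*-\alpha)}.\tag{5.3}$$

*Levels $J<j\le J^2$.* Soft thresholding satisfies
$$|\tilde\theta_\lambda-\theta_\lambda|\le\min(|\theta_\lambda|,2t)+(|Y_\lambda-\theta_\lambda|-t)_+ .$$
Indeed, if the noise is at most $t$ in size, the estimate lies between $0$ and $\theta_\lambda$ and is within $2t$ of $\theta_\lambda$. The general case follows because the rule is 1-Lipschitz.

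By (5.1), the first term has $\ell^p$ norm at most $Ct^{1/p'}$. For the second, take $s=t$ in (5.2). Comparison of the sum with an integral gives
$$\sum_{i\ge1}\sigma_i^pe^{-ct^2/\sigma_i^2}\le t^{p-1}\int_0^\infty x^{-p/p_*}e^{-cx^{2/p_*}}\,dx\le Ct^{p-1}.$$
This bound does not depend on $j$. Since $nt=N^k$ and $j\le J^2$, the last term of (5.2) is at most $C/n\le Ct^{1/p'}$. Therefore
$$(\mathbb Es_j^2)^{1/2}\le C2^{-j(\alpha-d/p')}N^{-d/p'}.$$
The sum of these bounds over $j>J$ is at most $CN^{-\alpha}$.

*Levels $j>J^2$.* By (5.1), $s_j\le C2^{-j(\alpha-d/p')}$. The sum over these levels decreases faster than every power of $n$.

*Summation.* By (3.2), the levels above $J$ contribute $O(N^{-\alpha})$ to the root mean square error. By (5.3), the levels up to $J$ contribute $O(N^{-\alpha})$ if $\alpha<\alpha_*$, and $O(n^{-1/2})$ if $\alpha>\alpha_*$.

If $\alpha=\alpha_*$ and $p\ge2$, the second inequality in (3.2) bounds their mean square contribution by $C(J+1)/n$. If $\alpha=\alpha_*$ and $p<2$, their square function in (3.1) is supported in a fixed bounded set. Its $L^p$ norm is then at most a constant times its $L^2$ norm, and the same bound follows. This completes the case $p<p_*$.

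If $p\ge p_*$, then $\alpha>d/p'\ge\alpha_*$. Choose $p_1<p_*$ so close to $p_*$ that $\beta=\alpha-d/p'+d/p_1'$ exceeds $\alpha_*$. The risk in $L^{p_1}_{-\beta}$ is $O(n^{-1})$ by the case already proved, and this space embeds in $L^p_{-\alpha}$. $\square$

The proof relied on the following bound, which holds for every probability measure.

**Lemma 5.1.2** *If $A$ is a finite set of indices of one level, then $\sum_{\lambda\in A}v_\lambda\le C(\#A)^{k/d}$. In particular, the $i$th largest $v_\lambda$ at any level is at most $Ci^{-m/d}$.*

**Proof.** A ball of radius $r$ contains at most $C(1+r)^d$ lattice points. For fixed $x$, order $A$ by the distance $|2^jx-z|$. The $i$th index then satisfies $1+|2^jx-z|\ge ci^{1/d}$, so
$$\sum_{\lambda\in A}(1+|2^jx-z|)^{-m}\le C\sum_{i\le\#A}i^{-m/d}\le C(\#A)^{k/d}.$$
Integrate with respect to $\mu$. For the second assertion, let $A$ index the $i$ largest values. $\square$

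**Proposition 5.1.3** *Let $\Lambda=n^{1/k}$. The linear estimator $\sum_{2^j\le\Lambda}\sum_{\lambda\in\mathcal I_j}2^{jd/2}Y_\lambda\psi_\lambda$ has maximum risk $O(n^{-(2\alpha-d)/k})$ in $L^2_{-\alpha}$ for $d/2<\alpha<\alpha_*$, and $O(n^{-1})$ for $\alpha=d$.*

**Proof.** By (3.2), (5.1) and Lemma 5.1.2, the risk is at most
$$Cn^{-1}\sum_{2^j\le\Lambda}2^{j(d+k-2\alpha)}+C\sum_{2^j>\Lambda}2^{j(d-2\alpha)} .$$
Both assertions follow by summing the geometric series. $\square$

## 5.2 The $L^2$ Sobolev norm of order $-\alpha_*$

A *weight* is a smooth real function $w(x,u,W)$, defined for $x\in\mathbb R^d$ and unit vectors $u\in W$, that is even in $u$ and satisfies $\int w\,d_uW=1$. For a cube $U$, put
$$\Psi_w^U(y)=\int\int_{U\cap(y+W^\perp)}\int w(x,u,W)^2\,d_Wu\,dx\,dW .$$

**Theorem 5.2.1** *We have*
$$\limsup_{n\to\infty}\frac{n\,r_n(\alpha_*)}{\log n}\le\frac{C_*}{d+k},\qquad\limsup_{n\to\infty}\frac{n\,r^{\rm lin}_n(\alpha_*)}{\log n}\le\frac{C_*}{k}.$$

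**Proof.** For the first bound, let $\Lambda=N$ and $\bar\mu=\tilde\mu_n$. For the second, let $\Lambda=n^{1/k}$ and let $\bar\mu$ be the estimator of Proposition 5.1.3. Fix $\beta\in(d/2,\alpha_*)$. In both cases, uniformly in $\mu$,
$$\mathbb E\|\bar\mu-\mu\|_{-\beta}^2\le Cn^{-1}\Lambda^{2(\alpha_*-\beta)},\qquad\mathbb E\|\bar\mu-\mu\|_{-d}^2\le Cn^{-1}.\tag{5.4}$$

*The estimator.* Fix $\epsilon>0$, let $w$ be the weight from Lemma 5.2.2 below, and put $U=(1+\epsilon)S$. Choose $\chi\in C_c^\infty(\operatorname{int}U)$ equal to 1 on $S$. Let $\eta$ be smooth, radial and radially nonincreasing, equal to 1 for $|\xi|\le1$ and to 0 for $|\xi|\ge2$. Put
$$a(\xi)=(1+4\pi^2|\xi|^2)^{-\alpha_*/2},\qquad b(\xi)=a(\xi)\big(\eta(\xi/\Lambda)-\eta(\xi)\big).$$
For $z\in W$, define
$$K(x,W,z)=\kappa\int_W|\xi|^kb(\xi)\,w(x,\xi/|\xi|,W)\,e^{2\pi iz\cdot\xi}\,d\xi ,$$
and put $F(x)=n^{-1}\sum_iK(x,W_i,P_{W_i}x-y_i)$. Equation (2.1) and the normalization of $w$ give $\mathbb EF=b(D)\mu$. Define $\tilde\mu$ by
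$$a(D)\tilde\mu=(a-b)(D)(\chi\bar\mu)+1_{U^c}\,b(D)(\chi\bar\mu)+1_UF .$$
This estimator is linear if $\bar\mu$ is. With $\nu=\chi(\bar\mu-\mu)$, we have
$$\|\tilde\mu-\mu\|_{-\alpha_*}\le\|(a-b)(D)\nu\|_2+\|1_{U^c}b(D)\nu\|_2+\|1_U(F-\mathbb EF)\|_2.\tag{5.5}$$

*The first two terms.* The symbol $a-b$ vanishes for $2\le|\xi|\le\Lambda$. So the square of the first term is at most
$$C\|\nu\|_{-d}^2+C\Lambda^{2(\beta-\alpha_*)}\|\nu\|_{-\beta}^2 .$$
Multiplication by $\chi$ is bounded on these spaces. By (5.4), the expectation is $O(n^{-1})$.

The symbol $b$ satisfies $|\partial^\gamma b|\le C_\gamma(1+|\xi|)^{-\alpha_*-|\gamma|}$, uniformly in $\Lambda$. Integration by parts shows that its kernel $\check b$ and all derivatives of $\check b$ decrease rapidly away from any neighborhood of zero, uniformly in $\Lambda$. For $x\notin U$, therefore,
$$|b(D)\nu(x)|=|\langle\bar\mu-\mu,\chi\,\check b(x-\cdot)\rangle|\le C(1+|x|)^{-d}\|\bar\mu-\mu\|_{-d}.$$
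The second term of (5.5) also has mean square $O(n^{-1})$.

*The main term.* Its mean square is at most
$$\frac1n\sup_{y\in S}\int\int_UK\big(x,W,P_W(x-y)\big)^2\,dx\,dW.\tag{5.6}$$
The symbol defining $K$, and its gradient in $x$, have order $k-\alpha_*=-m/2$ on $W$. This holds uniformly in $\Lambda$, $W$ and $x\in(1+2\epsilon)S$. Their dyadic pieces have kernels bounded by $C2^{jm/2}(1+2^j|z|)^{-m}$. Summing over $j$ gives
$$|K|+|\nabla_xK|\le C|z|^{-m/2}.\tag{5.7}$$

In (5.6), write $x=x'+z$ with $x'\in y+W^\perp$ and $z\in W$. By (5.7), the region $|z|>\epsilon/2$ contributes $O(1)$ to the double integral. In the remaining region, $x'\in(1+2\epsilon)S$ and
$$K(x,W,z)^2\le K(x',W,z)^2+C|z|^{1-m}.$$
The last term is locally integrable on $W$, so it also contributes $O(1)$. Finally, Plancherel's theorem on $W$ gives
$$\int_WK(x',W,z)^2\,dz\le\kappa^2\omega_m(2\pi)^{-d-k}\log(2\Lambda)\int w(x',u,W)^2\,d_Wu .$$
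Since $\kappa\omega_m=\omega_d$, the quantity (5.6) is at most
$$\frac{\log\Lambda}n\,\kappa\omega_d(2\pi)^{-d-k}\sup_{y\in S}\Psi_w^{(1+2\epsilon)S}(y)+O(n^{-1}).$$
Insert these estimates in (5.5) and apply Lemma 5.2.2. Then let $n\to\infty$ and $\epsilon\to0$. $\square$

**Lemma 5.2.2** *For each $\epsilon>0$, there is a weight $w$ with*
$$\sup_{y\in S}\Psi_w^{(1+2\epsilon)S}(y)\le(1+3\epsilon)^k\Gamma+\epsilon .$$

**Proof.** Let $U=(1+3\epsilon)S$, and let $\rho$ be a smooth probability density supported in $\epsilon S$. For a weight $w$ and $\mu\in P(S)$, put
$$G(w,\mu)=\int\Psi_w^U\,d(\mu*\rho)=\int_U\int\int w^2\,q_{\mu*\rho}\,d_uW\,du\,dx .$$
The second expression follows from (2.3). The function $G$ is convex in $w$, and is affine and weakly continuous in $\mu$.

Fix $\mu$. Let $g=(1-\tau)\,\mu*\rho+\tau g_1$, where $g_1$ is the dilation to $U$ of a member of $\mathscr P$. Then $g$ is also such a dilation, and scaling gives
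$$\int_U\int H_g\,du\,dx\le(1+3\epsilon)^k\Gamma .$$
For $s>0$, consider the weight
$$w=\frac{(q_g+s)^{-1}}{\int(q_g+s)^{-1}\,d_uW}.$$
Since $q_{\mu*\rho}\le(1-\tau)^{-1}(q_g+s)$, it satisfies
$$G(w,\mu)\le(1-\tau)^{-1}\int_U\int\Big(\int(q_g+s)^{-1}d_uW\Big)^{-1}du\,dx .$$
Letting $s\to0$ and then $\tau\to0$ shows that $\inf_wG(w,\mu)\le(1+3\epsilon)^k\Gamma$.

By the minimax theorem, there is one weight $w_0$ such that $G(w_0,\delta_y)\le(1+3\epsilon)^k\Gamma+\epsilon$ for every $y\in S$. Put
$$w(x,u,W)=\int w_0(x+z,u,W)\,\rho(z)\,dz .$$
This is a weight. Since $(1+2\epsilon)S+\epsilon S=U$, Jensen's inequality gives
$$\Psi_w^{(1+2\epsilon)S}(y)\le\int\Psi_{w_0}^U(y+z)\rho(z)\,dz=G(w_0,\delta_y).\qquad\square$$

## 5.3 $L^2$ Sobolev norms of order $<-\alpha_*$

In this section, $\|\cdot\|$ is the norm of $\mathcal H=L^2_{-\alpha}$.

**Theorem 5.3.1** *If $\alpha>\alpha_*$, then $\Sigma_\alpha<\infty$, and $r_n^{\rm lin}(\alpha)\le\Sigma_\alpha/n$ for every $n$.*

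**Proof.** Finiteness follows from Theorems 4.3.1 and 5.1.1. Fix a small $\epsilon>0$ and put $S'=(1-2\epsilon)S$. Consider the pairs $(\Phi,v)$, where $\Phi$ is a measurable $\mathcal H$-valued function on planes and $v\in C(S')$, such that
$$T^*\Phi(x)=\delta_x,\qquad T^*(\|\Phi\|^2)(x)\le v(x)\qquad\text{for all }x\in S' .$$
These pairs form a convex set. For $\mu\in P(S')$, the linear estimator built from $\Phi$ is unbiased and has risk at most $G/n$, where
$$G(\Phi,v;\mu)=\int v\,d\mu-\|\mu\|^2 .$$
This function is affine in $(\Phi,v)$ and concave in $\mu$. It is weakly continuous in $\mu$, because $x\mapsto\delta_x$ is continuous into $\mathcal H$. We claim that $\inf_{(\Phi,v)}G\le\Sigma_\alpha$ for each $\mu\in P(S')$.

Let $\rho$ be a smooth probability density supported in $\epsilon S$. Fix $f_1\in\mathscr P$, and put $f=(1-\tau)\,\mu*\rho+\tau f_1\in\mathscr P$. Let $\Phi_0$ be the function given by Lemma 5.3.2 below. Translation by $z$, denoted by $\mathsf t_z$, is an isometry of $\mathcal H$. Define
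$$\Phi(\ell)=\int\mathsf t_{-z}\Phi_0(\ell+z)\,\rho(z)\,dz,\qquad v(x)=\int T^*(\|\Phi_0\|^2)(x+z)\,\rho(z)\,dz ,$$
with $\Phi(\ell)=0$ where the first integral does not converge absolutely.

The function $T^*(\|\Phi_0\|^2)$ is integrable against $f$, and hence is locally integrable in the interior of $S$. Thus $v$ is finite and continuous on $S'$. Fubini's theorem and Jensen's inequality show that $(\Phi,v)$ is one of the pairs above. Moreover,
$$\int v\,d\mu=\int\|\Phi_0\|^2\,T(\mu*\rho)\,d\ell\le\frac{\|f\|^2+\Sigma_\alpha}{1-\tau},\qquad\|f\|\le(1-\tau)\|\mu\|+\tau\|f_1\| .$$
Letting $\tau\to0$ proves the claim.

By the minimax theorem, some linear estimator has risk at most $(\Sigma_\alpha+\epsilon)/n$ throughout $P(S')$. For $\mu\in P(S)$, shrink the observed planes by the factor $1-2\epsilon$, apply this estimator, and dilate the result back. Push-forward under dilation by $s\ge1$ multiplies $\hat\nu$'s argument by $s$, so its squared operator norm on $\mathcal H$ is at most $s^{2\alpha-d}$. Therefore
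$$n\,r_n^{\rm lin}(\alpha)\le(1-2\epsilon)^{d-2\alpha}(\Sigma_\alpha+\epsilon).$$
Let $\epsilon\to0$. $\square$

**Lemma 5.3.2** *For each $f\in\mathscr P$, there is a measurable $\mathcal H$-valued function $\Phi_0$ such that $T^*\Phi_0(x)=\delta_x$ for almost every $x\in S$, and*
$$\int\|\Phi_0\|^2\,Tf\,d\ell\le\|f\|^2+\Sigma_\alpha .$$

**Proof.** Consider the subspace $\{Th/Tf:h\in\mathscr D\}$ of $L^2(Tf\,d\ell)$. Its elements have mean zero. On this subspace, the functional $Th/Tf\mapsto\langle h,\phi_i\rangle$ has norm $\sigma_f(\phi_i)<\infty$. Let $g_i$ be its Riesz representative in the closure. Let $(\phi_i^*)$ be the orthonormal basis of $\mathcal H$ dual to $(\phi_i)$, and put
$$\Phi_0=f+\sum_ig_i\,\phi_i^* .$$
The series converges in $L^2(Tf\,d\ell;\mathcal H)$, and
$$\int\|\Phi_0\|^2\,Tf\,d\ell=\|f\|^2+\sum_i\sigma_f^2(\phi_i)\le\|f\|^2+\Sigma_\alpha .$$
For $h\in\mathscr D$, we have $\int\Phi_0\,Th\,d\ell=\sum_i\langle h,\phi_i\rangle\phi_i^*=h$. So the function $x\mapsto T^*\Phi_0(x)-\delta_x$ is annihilated by $\mathscr D$, and is almost everywhere constant on $S$. Its integral against $f$ is $\int\Phi_0\,Tf\,d\ell-f=0$, so the constant is zero. $\square$

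# Bibliography

[AB06] A. Antoniadis and J. Bigot. Poisson inverse problems. *Ann. Statist.*, 34:2132–2158, 2006.

[Cho26] A. Cholaquidis. Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456, 2026.

[CK02] L. Cavalier and J.-Y. Koo. Poisson intensity estimation for tomographic data using a wavelet shrinkage approach. *IEEE Trans. Inform. Theory*, 48:2794–2802, 2002.

[DJ94] D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, 99:277–303, 1994.

[DJKP96] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, and D. Picard. Density estimation by wavelet thresholding. *Ann. Statist.*, 24:508–539, 1996.

[Don95] D. L. Donoho. Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harmon. Anal.*, 2:101–126, 1995.

[DTC89] M. Defrise, D. W. Townsend, and R. Clack. Three-dimensional image reconstruction from complete projections. *Phys. Med. Biol.*, 34:573–587, 1989.

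[Fan53] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.*, 39:42–47, 1953.

[GL95] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[JN09] A. B. Juditsky and A. S. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 37:2278–2300, 2009.

[JS90] I. M. Johnstone and B. W. Silverman. Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.*, 18:251–280, 1990.

[KLP12] G. Kerkyacharian, E. Le Pennec, and D. Picard. Radon needlet thresholding. *Bernoulli*, 18:391–433, 2012.

[Kur94] A. Kuruc. *Probability Measure Estimation in Positron Emission Tomography Using Loss Functions Based on Sobolev Norms*. PhD thesis, Massachusetts Institute of Technology, 1994.

[Kur95] A. Kuruc. Estimation of smooth integral functionals in emission tomography. *Proc. SPIE*, 2570, 1995.

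[Mey92] Y. Meyer. *Wavelets and Operators*. Cambridge University Press, Cambridge, 1992.

[Ste70] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton, NJ, 1970.

[TM26] F. Terzioglu and R. Murray. Stability of the $k$-plane transform on measures and Hölder-type comparisons of Wasserstein metrics. arXiv:2605.00375, 2026.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

[USP19] A. Uppal, S. Singh, and B. Póczos. Nonparametric density estimation and convergence of GANs under Besov IPM losses. arXiv:1902.03511, 2019.
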